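# Solving Stable, Piecewise Smooth Difference Schemes in Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilevel method is presented whose coarse grids are sets of local Fourier modes. It applies to any system of difference equations $Lu=f$ with a fixed stencil radius on a Cartesian grid of $N=h^{-d}$ points, provided that the coefficients are bounded and are $C^{1,1}$ away from Lipschitz boundaries and interfaces. For every $\varepsilon>0$, a uniform preconditioner for $L^*L+h^2I$ is built and applied in $O(N^{1+\varepsilon})$ exact arithmetic operations. Hence every such scheme that is stable, in the sense that $\|Lu\|\ge ch\|u\|$, is solved in $O(N^{1+\varepsilon})$ operations per digit. No ellipticity, $h$-ellipticity, symmetry or definiteness is assumed, and the dimension and order of accuracy are arbitrary but fixed. Examples include anisotropic reaction–diffusion with elements of any degree, and the acoustic and Maxwell equations with fixed damping at frequencies up to order $1/h$.

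**Key words.** multigrid, local Fourier analysis, $h$-ellipticity, nonelliptic problems, Helmholtz equation, computational complexity

**AMS subject classifications.** 65N55, 65N22, 65F08, 65Y20

## 1. Introduction

Multigrid (MG) methods solve many elliptic partial differential equations at a cost proportional to the number of unknowns. A long-standing aim of the subject is to do the same for nonelliptic, indefinite and singularly perturbed problems [2]. For these, relaxation may fail to smooth the error, and the coarse grid may fail to approximate the error that remains.

Hong, Yavneh and Zibulevsky [15] pursue robustness by combining MG with sequential subspace optimization (SESOP). Their idealized two-grid method has convergence factor $(1-\sqrt{E_h})/(1+\sqrt{E_h})$, where $E_h$ is the $h$-ellipticity measure and the square root is due to a history direction. This factor tends to one as $E_h\to0$. They also identify the best prolongation, which consists of eigenvectors and is too dense to use, and they turn to local Fourier analysis (LFA) to choose stepsizes. This raises the question of whether local Fourier modes could serve as the coarse space itself, and whether any form of ellipticity is then needed.

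In this paper we show that none is needed, if a factor $N^\varepsilon$ is allowed in the cost. Let $L$ be a system of difference equations on a Cartesian grid, with a fixed stencil radius and bounded, piecewise $C^{1,1}$ coefficients. If $\sigma>0$ is its smallest singular value, we solve $Lu=f$ in
$$
O\big(N^{1+\varepsilon}(1+h/\sigma)\big)
$$
exact arithmetic operations per digit. For a first-order system multiplied by $h$, the usual $\ell^2$ stability condition is $\sigma\ge ch$, and the cost is then almost linear. For the same class, conjugate gradients (CG) on the normal equations gives the bound $O(N^{1+1/d})$. Classical nested dissection [14] costs $O(N^{3/2})$ in two dimensions and $O(N^2)$ in three. We know of no earlier almost linear bound for this class, even for the special case of three-dimensional high-frequency waves with fixed damping in a general piecewise smooth medium. The result is asymptotic. The constants are large, and no practical efficiency is claimed.

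The rest of this section reviews the two ingredients. Section 2 states the result, describes the cycle and gives examples. Section 3 analyzes the complexity, and Section 4 concludes. The longer proofs are in the appendices.

We write $n=1/h$ and $N=n^d$. For grid indices, $|x|$ is the maximum norm, taken cyclically on periodic grids. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $^*$ is the adjoint. Constants $c,C$, and those in $O(\cdot)$, depend only on the parameters $d,q,\rho,\mu$ of Definition 2.1 and on $\varepsilon$, or on the number of levels that $\varepsilon$ determines. The symbol $\tilde O(\cdot)$ also hides a power of $\log n$ with such a constant as exponent. We write $A\simeq A'$ if $cA\preceq A'\preceq CA$. Arithmetic operations, comparisons and elementary functions are exact and have unit cost.

### 1.1. Multigrid for nonelliptic problems

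The $h$-ellipticity measure indicates whether a pointwise smoother exists [2]. It does not guarantee a good coarse-grid correction, since smooth characteristic components may receive only a fraction of the correction that they need [24]. Polynomial acceleration on coarse levels can compensate for a limited loss of this kind. This is the principle of the algebraic multilevel iteration [1], which also has versions based on momentum [19]. It yields robust methods for several low-order discretizations [16].

For anisotropic diffusion on non-aligned grids, Yu, Xu and Zikatanov [25] prove uniform two-level convergence. Algebraic methods for harder anisotropic and least-squares problems are developed in [21, 23]. Nearly linear solvers for symmetric diagonally dominant matrices [22] need no smoothness, but the systems considered here are generally not of that type.

For high-frequency waves, sweeping preconditioners [9] often show nearly linear cost in experiments. Methods based on low-rank compression face lower bounds on the ranks of the Green's function [10].

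### 1.2. Local Fourier modes and complex shifts

Brandt and Livshits [3] represent Helmholtz errors on coarse grids by modulated plane waves. Wave packets give parametrices for wave equations with $C^{1,1}$ coefficients [20], sparse representations of wave propagators [4], and fast time stepping [8]. Closest to our coarse spaces is the work of Chaumont-Frelet, Dolean and Ingremeau [5]. For smooth Helmholtz problems of frequency $\omega$ with suitably localized data, they approximate the solution by about $\omega^{d-1/2}$ Gaussian states near the characteristic set. We assume nothing about that set.

Complex shifts are a standard way to precondition the Helmholtz equation [11]. A shift of order $\omega$ gives a good preconditioner [13], whereas standard MG needs a shift of order $\omega^2$ [6]. We connect these two regimes by a sequence of shifts, treating fewer modes as the shift grows.

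We use the following frame, of the type introduced in [7]. Let
$$
w(x)=\cos\Big(\frac\pi2\,\frac{e^{-1/|x|}}{e^{-1/|x|}+e^{-1/(1-|x|)}}\Big),\qquad 0<|x|<1,
$$
with $w(0)=1$ and $w(x)=0$ for $|x|\ge1$. This window is of Gevrey class 2, and
$$
\sum_{j\in\mathbb Z}w(x-j)^2=1,\qquad |\hat w(\xi)|\le Ce^{-c\sqrt{|\xi|}}. \tag{1.1}
$$
Let $n=s^2$, where $s\ge8$ is a power of two. On $\mathbb Z_n$, define $\phi_{\alpha\beta}$ by its unitary discrete Fourier transform,
$$
\hat\phi_{\alpha\beta}(\xi)=(2s)^{-1/2}\,w_\beta(\xi)\,e^{-2\pi i\alpha\xi/(2s)},\qquad w_\beta(\xi)=w\Big(\frac{\xi-\beta s}{s}\Big),
$$
where $\alpha\in\mathbb Z_{2s}$, $\beta\in\mathbb Z_s$, and $\xi-\beta s$ is taken in $[-n/2,n/2)$. Thus $\alpha$ labels a position and $\beta$ a frequency.

A *mode* on $\mathbb Z_n^d$ is a tensor product of $d$ such functions, placed in one component of a vector-valued grid function. Let $\Lambda$ be the set of modes, and let $\Phi$ have the modes as its columns. For each $\beta$, the exponentials above form an orthonormal basis on $2s$ consecutive frequencies containing the support of $w_\beta$. Therefore (1.1) gives
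$$
\Phi\Phi^*=I .
$$
We have $|\Lambda|=O(N)$, and both $\Phi$ and $\Phi^*$ are applied in $O(N\log N)$ operations by fast Fourier transforms.

The distance $|z-z'|$ between two modes is the largest cyclic distance between corresponding labels, ignoring components. We denote the $R$-neighborhood of a set $Z$ by $\mathcal N_R(Z)$. For $R\ge1$, the neighborhood of one mode has $O(R^{2d})$ elements. For a matrix $U$ on $\Lambda$, $\operatorname{tail}_r(U)$ keeps the entries with $|z-z'|>r$ and sets the others to zero. We say that $U$ has *range* $r$ if $\operatorname{tail}_r(U)=0$.

## 2. Merging multigrid with local Fourier modes

### 2.1. The problem class and the main result

Let $\Omega=\{0,\dots,n-1\}^d$, and let $L$ act on functions $u:\Omega\to\mathbb C^q$ by
$$
(Lu)(x)=\sum_{|y|\le\rho}a_y(x)\,u(x+y),\qquad a_y(x)\in\mathbb C^{q\times q}. \tag{2.1}
$$
We extend $L$ by zero to $\mathbb Z^d$, so that $a_y(x)=0$ unless $x$ and $x+y$ lie in $\Omega$. Zero rows and columns are allowed. General domains and rectangular systems are thus included by padding.

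**Definition 2.1 (admissible scheme).** Fix positive integers $d,q,\rho$ and a number $\mu\ge1$. Let $\Sigma\subset\mathbb Z^d$ be the set of points $x$ at which one of the bounds
$$
\|a_y(x\pm e_j)-a_y(x)\|\le\mu h,\qquad \|a_y(x+e_j)-2a_y(x)+a_y(x-e_j)\|\le\mu h^2 \tag{2.2}
$$
fails for some offset $y$ and direction $j$. We call $L$ *admissible* if $\|a_y(x)\|\le\mu$ everywhere and, for every $\ell\in[1,n]$, the set $\Sigma$ can be covered by at most $\mu(n/\ell)^{d-1}$ cubes of side $\ell$.

This holds, with $\mu$ independent of $h$, if the coefficients are bounded and sample uniformly $C^{1,1}$ functions outside an $O(h)$-neighborhood of finitely many compact Lipschitz hypersurfaces. Inside that neighborhood the bounded coefficients are arbitrary, so any local boundary or interface conditions are allowed.

**Theorem 2.2.** *For every $\varepsilon>0$ there is a deterministic algorithm which, given an admissible $L$, constructs a Hermitian operator $P$ with*
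$$
\tfrac12\,(L^*L+h^2I)^{-1}\preceq P\preceq\tfrac32\,(L^*L+h^2I)^{-1}.
$$
*The construction, and each application of $P$, take $O(N^{1+\varepsilon})$ operations.*

*Proof.* See Appendix F, which uses the results of Section 3. ∎

**Corollary 2.3.** *Let $L$ be admissible. Delete its zero columns, and suppose that then $\|Lu\|\ge\sigma\|u\|$ for all $u$, with $\sigma>0$. Let $u_*$ minimize $\|Lu-f\|$. For $0<\mathrm{tol}<1$, a vector $u$ with $\|L(u-u_*)\|\le\mathrm{tol}\,\|Lu_*\|$ is computed in*
$$
O\big(N^{1+\varepsilon}(1+h/\sigma)\log(2/\mathrm{tol})\big)
$$
*operations, including setup.*

*Proof.* The matrix $L^*L+h^2I$ does not couple the deleted unknowns to the others. Hence the compression of $P$ to the remaining unknowns preconditions $L^*L$ with condition number at most $3(1+h^2/\sigma^2)$. Apply the standard bound for preconditioned CG, started from zero. ∎

**Remark 2.4.** Preconditioned CG coincides with SESOP with one history direction. More generally, suppose that the Hessian of a convex function $F$ is everywhere $\simeq L^*L+h^2I$. A line search along $P\nabla F$ then reduces $F-\min F$ by a fixed factor. Any SESOP method whose subspace contains this direction therefore has a mesh-independent convergence factor.

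### 2.2. The cycle

We first treat a periodic problem. Boundaries and interfaces are added in Section 3.3. Call an operator (2.1) on $\mathbb Z_n^d$ *smooth* if $\|a_y\|\le\mu$ and the second bound in (2.2) holds everywhere. Until Section 3.3, $L$ is smooth and $n=s^2$ is a power of four. We may assume that $n$ exceeds a constant, since smaller problems are inverted directly.

After a slight smoothing and a rescaling of $L$, which give $L'$ (Lemma 3.1), we form
$$
H=\begin{bmatrix}0&L'^*\\ L'&0\end{bmatrix}. \tag{2.3}
$$
With $\operatorname{Im}G=(G-G^*)/(2i)$, we have
$$
h^{-1}\operatorname{Im}\,(H-ihI)^{-1}=(H^2+h^2I)^{-1}, \tag{2.4}
$$
and the leading block of this matrix is $(L'^*L'+h^2I)^{-1}$. It therefore suffices to invert $H-ihI$. In the frame, $H$ is represented by $\Phi^*H\Phi$. We replace this by a close Hermitian approximation $K$ of range $r=O(\log^2n)$ (Lemma 3.4).

Fix an integer $J\ge1$. The levels are $k=0,\dots,J$, where $J$ is the finest. Set
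$$
B=n^{1/J},\qquad \tau_k=B^{-k},\qquad \delta_k=\tau_{k-1}-\tau_k\ \ (k\ge1),\qquad G_k=(K-i\tau_kI)^{-1},
$$
$$
t=\lceil(d+6)\log_2n\rceil,\qquad \eta=2^{-t},\qquad R_k=(3t)^{k+1}r,\qquad m=\lceil2Bt\rceil .
$$
Thus $\tau_0=1$, $\tau_J=h$, and $R_k=\tilde O(1)$.

In the setup we solve, for each level $k$ and mode $z$, the small least-squares problem
$$
\min\big\{\|(K-i\tau_kI)g-e_z\|:\ \operatorname{supp}g\subset\mathcal N_{R_k}(z)\big\}, \tag{2.5}
$$
where $e_z$ is the coordinate vector of $z$. We call $z$ *$k$-local* if the minimum is at most $\eta$. Let $Z_k$ be the set of modes that are not $k$-local, and let $\Pi_k$ be the coordinate projection onto $Z_k$. Column $z$ of the matrix $\Gamma_k$ is the minimizer of (2.5) if $z$ is $k$-local, and zero otherwise. By construction,
$$
(K-i\tau_kI)\Gamma_k=I-\Pi_k+\Delta_k,\qquad \|\Delta_k\|\le|\Lambda|^{1/2}\eta . \tag{2.6}
$$

> **Algorithm 1.** The cycle $S_k(f)$, which approximates $G_kf$.
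>
> 1. Set $u\leftarrow0$.
> 2. If $k\ge1$, repeat $m$ times: $\;u\leftarrow S_{k-1}(\Pi_kf-i\delta_ku)$.
> 3. Return $\Gamma_kf+u$.

**Remark 2.5.** The matrix $\Gamma_k$ plays the part of relaxation, and step 2 is the coarse-grid correction. With exact inner solves, step 2 contracts by $1-1/B$, although the matrices $K^2+\tau^2I$ on consecutive levels differ by a factor of up to $B^2$. This is the same square-root gain that the history direction provides in [15]. As a result, level $k$ is visited about $B^{J-k}$ times. We shall show that it involves a fraction of about $B^{k-J}$ of the modes, up to a fixed power of $B$.

### 2.3. Examples

**Example I.** Consider the energy
$$
\int\Big|\sum_{j=1}^dF_j(x)\,\partial_ju+F_0(x)\,u\Big|^2+|u|^2\,dx,
$$
where the $F_j$ are bounded, piecewise $C^{1,1}$ matrices, possibly rectangular and of any rank. Discretize it by tensor-product Lagrange elements of any fixed degree on the grid cells inside a Lipschitz domain, with Dirichlet or natural boundary conditions. Evaluate the first term by a fixed quadrature rule with positive weights.

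Let $(Lu)(x)$ list the values of $h(\sum_jF_j\partial_ju+F_0u)$ at the quadrature points of cell $x$, multiplied by the square roots of the reference weights. Then $L$ is admissible, and the system matrix is $\simeq h^{d-2}(L^*L+h^2I)$. By Theorem 2.2, the system is solved in $O(N^{1+\varepsilon})$ operations per digit.

This includes the rotated anisotropic diffusion equation of [15] with a variable angle and a reaction term, and its three-dimensional version, uniformly in the anisotropy ratio. The reaction term may be dropped if the first term satisfies a uniform Poincaré inequality.

**Example II.** Consider
$$
(\gamma-i\omega)Du+Vu=f,\qquad 0<\gamma\le1,\quad \omega\in\mathbb R,\quad|\omega|h\le C .
$$
Here $D(x)\succeq I$ is a bounded, piecewise $C^{1,1}$ Hermitian matrix, and $V$ is a skew-Hermitian difference operator with $hV$ admissible. Staggered-grid acoustics and the Yee scheme for Maxwell's equations have this form, also with reflecting obstacles. In the acoustic case, eliminating the velocity gives a Helmholtz scheme with frequency $\omega+i\gamma$.

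For $L=h((\gamma-i\omega)D+V)$ we have $\operatorname{Re}\langle Lu,u\rangle\ge\gamma h\|u\|^2$, so $\sigma\ge\gamma h$. The cost per digit is $O(N^{1+\varepsilon}/\gamma)$, uniformly in $\omega$. For fixed $\gamma$, the damping reduces a wave by only a constant factor as it crosses the domain. Caustics, multiple reflections and trapped rays are allowed.

For undamped problems with absorbing boundaries, Corollary 2.3 applies with whatever $\sigma$ the scheme has. We do not prove stability estimates for those schemes here.

## 3. Complexity analysis

### 3.1. The Green's function is local on average

Let $(T_yu)(x)=u(x+y)$ and $(M_bu)(x)=e^{2\pi i\,b\cdot x/n}u(x)$. The $N^2$ scalar operators $M_bT_y$ are orthogonal in the Frobenius inner product. Hence every operator on vector-valued grid functions has a unique expansion with matrix coefficients,
$$
U=\sum_{y,b\in\mathbb Z_n^d}c_{y,b}\,M_bT_y,\qquad \|U\|_F^2=N\sum_{y,b}\|c_{y,b}\|_F^2 . \tag{3.1}
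$$
We call $U$ *narrow* if only terms with $|y|\le s$ and $|b|\le s$ occur. Let $\mathcal X$ be the set of the $2d$ unitary operators $T_{e_j}$ and $M_{e_j}$.

**Lemma 3.1.** *Given a smooth $L$, one can compute in $O(N\log N)$ operations a difference operator $L'$ of stencil radius $\rho$ with $L'^*L'+h^2I\simeq L^*L+h^2I$, such that the operator $H$ in (2.3) is narrow, $\|H\|\le\frac14$, and*
$$
\|2H-XHX^*-X^*HX\|\le Ch^2\qquad\text{for all }X\in\mathcal X . \tag{3.2}
$$

*Proof.* See Appendix A. ∎

The next inequality takes the place of ellipticity. It is a double-commutator sum rule, related to the Bogoliubov inequality used by Mermin and Wagner [17].

**Lemma 3.2.** *Let $H$ be a Hermitian matrix of order $N'$, let $X$ be unitary, and let $G=(H-i\tau I)^{-1}$ with $\tau>0$. Then*
$$
\|XGX^*-G\|_F^2\le\frac{\pi N'}{2\tau^3}\,\|2H-XHX^*-X^*HX\| .
$$

*Proof.* Put $g(\lambda)=(\lambda-i\tau)^{-1}$ and $\psi(\lambda)=\arctan(\lambda/\tau)$. Then
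$$
|g(\lambda)-g(\lambda')|=\frac{|\lambda-\lambda'|}{|\lambda-i\tau|\,|\lambda'-i\tau|}=\frac{|\sin(\psi(\lambda)-\psi(\lambda'))|}{\tau}.
$$
The middle expression is at most $|\lambda-\lambda'|/\tau^2$, and the last is at most $|\psi(\lambda)-\psi(\lambda')|/\tau$. Let $(\lambda_j,v_j)$ be orthonormal eigenpairs of $H$. Since $\psi$ is increasing,
$$
\begin{aligned}
\|XG-GX\|_F^2&=\sum_{j,l}|g(\lambda_j)-g(\lambda_l)|^2\,|v_j^*Xv_l|^2\\
&\le\tau^{-3}\sum_{j,l}\big(\psi(\lambda_j)-\psi(\lambda_l)\big)(\lambda_j-\lambda_l)\,|v_j^*Xv_l|^2\\
&=\tau^{-3}\operatorname{tr}\big[\psi(H)\,(2H-XHX^*-X^*HX)\big].
\end{aligned}
$$
The claim follows from $\|\psi(H)\|\le\pi/2$. ∎

The following two lemmas transfer this bound to the frame.

**Lemma 3.3.** *There is an integer $r=O(\log^2n)$ such that every narrow $U$ satisfies*
$$
\|\operatorname{tail}_r(\Phi^*U\Phi)\|_F\le n^{-2d-6}\,\|U\|_F .
$$

*Proof.* See Appendix B. ∎

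**Lemma 3.4.** *In $\tilde O(N)$ operations one can compute a Hermitian matrix $K$ of range $r$ such that $\|K-\Phi^*H\Phi\|_F\le n^{-5}$, $\|K\|\le\frac12$, and*
$$
\big\|\operatorname{tail}_r\big((K-i\tau I)^{-1}\big)\big\|_F^2\le C\,\frac{Nh}{\tau^3}\qquad\text{for }h\le\tau\le1 . \tag{3.3}
$$

*Proof.* See Appendix C. ∎

### 3.2. The size of the coarse grids

Estimate (3.3) controls only an average, whereas (2.5) demands very high accuracy in individual columns. We pass from one to the other by induction over the levels, in the spirit of the multiscale analysis of Fröhlich and Spencer [12].

**Lemma 3.5.** *The set $Z_0$ is empty, and $|Z_k|=\tilde O(B^{k+2-J}N)$ for $1\le k\le J$.*

*Proof.* Since $\|K\|\le\frac12$, the vector $g=i\sum_{j<t}(-iK)^je_z$ has residual at most $2^{-t}$ in (2.5) for $k=0$. It is supported in $\mathcal N_{tr}(z)$. Thus $Z_0=\emptyset$.

Let $k\ge1$ and $E=\operatorname{tail}_r(G_k)$. Fix a mode $z$ and put $\mathcal N=\mathcal N_{R_k}(z)$. We claim that $z$ is $k$-local whenever
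$$
\mathcal N\cap Z_{k-1}=\emptyset\qquad\text{and}\qquad\delta_k^2\sum_{z'\in\mathcal N}\|Ee_{z'}\|^2\le\tfrac1{16}. \tag{3.4}
$$
Set $W=(K-i\tau_kI)G_{k-1}$. By the spectral theorem,
$$
\|W\|\le1,\qquad W^{-1}=I-i\delta_kG_k,\qquad\|W^{-1}\|\le B .
$$
Let $f$ be supported in $\mathcal N_{R_k-r}(z)$, and define
$$
v=\big(I-i\delta_k(G_k-E)\big)f=W^{-1}f+i\delta_kEf,\qquad g=\Gamma_{k-1}v .
$$
The matrix $G_k-E$ has range $r$, so $v$ is supported in $\mathcal N$ and $\Pi_{k-1}v=0$. By (2.6), $g=G_{k-1}(v+\Delta_{k-1}v)$. Consequently,
$$
(K-i\tau_kI)g-f=i\delta_kWEf+W\Delta_{k-1}v .
$$
By (3.4), $\delta_k\|Ef\|\le\frac14\|f\|$. Also $\|v\|\le(B+1)\|f\|$, and $(B+1)|\Lambda|^{1/2}\eta\le\frac14$ for large $n$. Hence the new residual $f-(K-i\tau_kI)g$ has norm at most $\frac12\|f\|$. Both this residual and $g$ are supported within distance $2r+R_{k-1}\le3R_{k-1}$ of the support of $f$.

Start from $f=e_z$ and apply this correction $t$ times, each time to the current residual. Since $R_k=3tR_{k-1}$, every input is supported in $\mathcal N_{R_k-r}(z)$ and every correction in $\mathcal N$. The sum of the corrections has residual at most $2^{-t}=\eta$, which proves the claim.

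It remains to count the modes that violate (3.4). Each mode lies in $O(R_k^{2d})=\tilde O(1)$ of the neighborhoods. So $\tilde O(|Z_{k-1}|)$ modes violate the first condition, and $\tilde O(\delta_k^2\|E\|_F^2)$ violate the second. By (3.3),
$$
\delta_k^2\|E\|_F^2\le C\,\tau_{k-1}^2\,Nh\,\tau_k^{-3}=CB^{k+2-J}N .
$$
Induction over the fixed number of levels completes the proof. ∎

Note that $G_k$ and $E$ appear only in this proof. The algorithm finds $Z_k$ from (2.5).

**Theorem 3.6.** *Let $L$ be smooth on $\mathbb Z_n^d$, with $n$ a power of four. For each fixed $J$, Algorithm 1 yields a Hermitian operator $P\simeq(L^*L+h^2I)^{-1}$. Its setup takes $\tilde O(N)$ operations, and each application takes $\tilde O\big(N\,n^{(2d+3)/J}\big)$ operations.*

*Proof.* See Appendix D. ∎

### 3.3. Boundaries and interfaces

A boundary couples distant frequencies, and (3.2) fails there. We treat the set $\Sigma$ by a second recursion, in physical space. For $\ell\ge1$ and $\nu\in\mathbb Z^d$, let
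$$
\chi_{\ell,\nu}(x)=\prod_{j=1}^dw(x_j/\ell-\nu_j),\qquad D_{\ell,\nu}=\{x\in\mathbb Z^d:\ |x-\ell\nu|\le\ell+\rho\}.
$$
By (1.1), $\sum_\nu\chi_{\ell,\nu}^2=1$. We identify each cutoff with multiplication by it.

**Lemma 3.7.** *Let $L$ be any operator (2.1) on $\mathbb Z^d$ with $\|a_y(x)\|\le\mu$, and put $L_\nu=\chi_{\ell,\nu}L$. Uniformly in $\ell\ge1$,*
$$
\sum_\nu\chi_{\ell,\nu}\,(L_\nu^*L_\nu+\ell^{-2}I)^{-1}\chi_{\ell,\nu}\;\simeq\;(L^*L+\ell^{-2}I)^{-1}.
$$

*Proof.* See Appendix E. ∎

A piece $L_\nu$ whose cube avoids $\Sigma$ is smooth on its own scale, so Theorem 3.6 applies to it. The other pieces are subdivided again. At scale $\ell$ they occupy a fraction $O(\ell/n)$ of the grid, and with Chebyshev acceleration they are visited $O(n/\ell)$ times. These two factors cancel, and Appendix F derives Theorem 2.2 from this.

### 3.4. Relation to the $h$-ellipticity measure

In the idealized method of [15], the coarse frequencies are fixed in advance, and $E_h$ measures how far the symbol stays from zero on the other frequencies. Here a mode is passed to a coarse level only if its Green's function is not local.

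The difference is easiest to see for a constant scalar stencil with real symbol $a(\theta)$. The counterpart of Lemma 3.2 is then an integration by parts:
$$
\int_{[-\pi,\pi)^d}\frac{\tau\,|\nabla a|^2}{a^2+\tau^2}\,d\theta=-\int_{[-\pi,\pi)^d}\arctan(a/\tau)\,\Delta a\,d\theta\le C .
$$
The symbol may be small on a large set of frequencies. It cannot be both small and steep on a large set, and it is the slope, or group velocity, that carries a mode away from its source. Lemma 3.2 expresses this fact without a symbol, which is why it holds for systems with variable coefficients.

## 4. Conclusion

On Cartesian grids, a fixed stencil radius, bounded piecewise $C^{1,1}$ coefficients and the stability bound $\|Lu\|\ge ch\|u\|$ suffice for solution in $O(N^{1+\varepsilon})$ exact operations per digit. The type of the equation and the order of the scheme affect only the constants. The coarse grids are selected by small local problems, and a trace inequality bounds their size. We have not addressed rounding errors, unstructured meshes or practical performance, and it remains open whether the factor $N^\varepsilon$ can be removed.

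## Appendix A. Proof of Lemma 3.1

On $\mathbb Z_n$, let $\varkappa(j)$ be the Jackson kernel, proportional to
$$
\left(\frac{\sin(\pi sj/(2n))}{\sin(\pi j/n)}\right)^4
$$
and normalized to have sum one. It is even and nonnegative, and it contains only frequencies $|b|\le s$. Before normalization it is at most $C\min(s,n/|j|)^4$, and at least $cs^4$ for $|j|\le s$. Hence $\sum_j|j|^2\varkappa(j)\le Cs^2$.

Convolve each coefficient $a_y$ with $\varkappa$ in every direction, and call the resulting operator $L''$. Convolution preserves the bounds on $a_y$ and on its second differences. By summing second differences,
$$
\|a_y(x+je_l)-2a_y(x)+a_y(x-je_l)\|\le\mu j^2h^2 .
$$
Since $\varkappa$ is even, each of the $d$ convolutions changes $a_y$ by at most $Cs^2h^2=Ch$. Thus $\|L-L''\|\le Ch$, which gives $L''^*L''+h^2I\simeq L^*L+h^2I$.

Take $L'=cL''$, with a constant $c$ such that $\|L'\|\le\frac14$. The operator $H$ has stencil radius $\rho\le s$, and its coefficients contain only frequencies $|b|\le s$. It is therefore narrow.

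For $X=T_{e_j}$, the coefficients of $2H-XHX^*-X^*HX$ are the negatives of the second differences of the coefficients of $H$. For $X=M_{e_j}$, they are the coefficients of $H$ multiplied by $2-2\cos(2\pi y_j/n)$. Both are $O(h^2)$, which proves (3.2). ∎

## Appendix B. Proof of Lemma 3.3

First let $d=1$ and $|y|,|b|\le s$. By Parseval's identity,
$$
|\langle M_bT_y\phi_{\alpha'\beta'},\phi_{\alpha\beta}\rangle|=\frac1{2s}\Big|\sum_\xi w_\beta(\xi)\,w_{\beta'}(\xi-b)\,e^{2\pi i\xi\theta}\Big|,\qquad\theta=\frac{\alpha-\alpha'}{2s}+\frac yn .
$$
This vanishes unless $|\beta-\beta'|\le2$. After a shift of $\xi$, the product of the windows is $F(\xi/s)$, where $F(x)=w(x)w(x-x_0)$ for some $x_0$. By (1.1) and the convolution formula, $|\hat F(\xi)|\le Ce^{-c\sqrt{|\xi|}}$, uniformly in $x_0$.

Poisson summation bounds the expression above by $\frac12\sum_{j\in\mathbb Z}|\hat F(s(j-\theta))|$. Since $s\operatorname{dist}(\theta,\mathbb Z)\ge|\alpha-\alpha'|/2-1$, this is at most $Ce^{-c\sqrt{|\alpha-\alpha'|}}$. Taking tensor products, we obtain in any dimension
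$$
|(\Phi^*M_bT_y\Phi)(z,z')|\le Ce^{-c\sqrt{|z-z'|}}\qquad\text{for }|y|,|b|\le s .
$$

A narrow $U$ has $(2s+1)^{2d}=O(N)$ terms in (3.1), and each coefficient has norm at most $\|U\|_F$. The matrix $\Phi^*U\Phi$ has $O(N^2)$ entries. Therefore
$$
\|\operatorname{tail}_r(\Phi^*U\Phi)\|_F\le CN^2e^{-c\sqrt r}\,\|U\|_F .
$$
Choose $r$ to be a sufficiently large multiple of $\log^2n$, rounded up. ∎

## Appendix C. Proof of Lemma 3.4

**Construction.** Write $\hat H=\Phi^*H\Phi$. We recover its entries by the standard device of probing. Color the modes greedily with $O(r^{2d})$ colors, so that distinct modes of one color are more than $2r$ apart. Apply $\hat H$ to the indicator vector of each color. The total cost is $\tilde O(N)$.

For $|z-z'|\le r$, let $K_0(z,z')$ be entry $z$ of the result for the color of $z'$, and set the other entries of $K_0$ to zero. All other modes of that color are farther than $r$ from $z$. So for these pairs,
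$$
|K_0(z,z')-\hat H(z,z')|\le|\Lambda|^{1/2}\|\operatorname{tail}_r(\hat H)\|_F .
$$
By Lemma 3.3 and $\|H\|_F\le CN^{1/2}$,
$$
\|K_0-\hat H\|_F\le(|\Lambda|^{3/2}+1)\,\|\operatorname{tail}_r(\hat H)\|_F\le Cn^{-6}.
$$
For large $n$, the matrix $K=(K_0+K_0^*)/2$ has the first two stated properties. The resolvent identity gives
$$
\|(K-i\tau I)^{-1}-(\hat H-i\tau I)^{-1}\|_F\le n^{-3}\qquad\text{for }\tau\ge h. \tag{C.1}
$$

**The tail estimate.** Let $G=(H-i\tau I)^{-1}$. Since $\Phi\Phi^*=I$,
$$
(\hat H-i\tau I)^{-1}=\Phi^*\big(G-\tfrac i\tau I\big)\Phi+\tfrac i\tau I. \tag{C.2}
$$
Split the expansion (3.1) of $G-\frac i\tau I$ into its narrow part $U$ and the remainder $U'$.

Conjugation by $T_{e_j}$ multiplies $M_bT_y$ by $e^{2\pi ib_j/n}$, and conjugation by $M_{e_j}$ multiplies it by $e^{-2\pi iy_j/n}$. For each term of $U'$, one of these factors differs from $1$ by at least $4s/n=4/s$. Orthogonality, Lemma 3.2 and (3.2) give
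$$
\|U'\|_F^2\le\frac n{16}\sum_{X\in\mathcal X}\|XGX^*-G\|_F^2\le C\,\frac{Nh}{\tau^3}.
$$
We also have $\|\Phi^*U'\Phi\|_F=\|U'\|_F$.

For the narrow part, $\|U\|_F\le CN^{1/2}n$, so Lemma 3.3 gives $\|\operatorname{tail}_r(\Phi^*U\Phi)\|_F\le C$. Since $Nh/\tau^3\ge1$ for $\tau\le1$, these bounds together with (C.1) and (C.2) prove (3.3). ∎

## Appendix D. Proof of Theorem 3.6

**Accuracy.** Each $S_k$ is linear. Put $\epsilon_k=\|S_k-G_k\|$ and $\zeta=2n|\Lambda|^{1/2}\eta$. We show by induction that
$$
\epsilon_k\le(3B^2)^k\zeta. \tag{D.1}
$$
The right side is at most $3^Jn^2\zeta=O(n^{-3-d/2})$. For large $n$ it is thus at most $n^{-3}\le1/(2B)$.

By (2.6), $\|\Gamma_k-G_k(I-\Pi_k)\|\le\zeta/2$. Since $\Pi_0=0$, this proves (D.1) for $k=0$.

For $k\ge1$, let $u_j$ be the iterates of step 2, and let $u_*=G_k\Pi_kf$. Then $u_*=G_{k-1}(\Pi_kf-i\delta_ku_*)$, so
$$
u_{j+1}-u_*=-i\delta_kS_{k-1}(u_j-u_*)+(S_{k-1}-G_{k-1})(\Pi_kf-i\delta_ku_*).
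$$
Here $\|u_*\|\le n\|f\|$, $\|\Pi_kf-i\delta_ku_*\|\le B\|f\|$, and
$$
\delta_k\|S_{k-1}\|\le1-\frac1B+\epsilon_{k-1}\le1-\frac1{2B}.
$$
Since $m\ge2Bt$, we obtain $\|u_m-u_*\|\le(n\eta+2B^2\epsilon_{k-1})\|f\|$. Thus $\epsilon_k\le\zeta+2B^2\epsilon_{k-1}$, which gives (D.1).

Let $\tilde G=\Phi S_J\Phi^*$. By (C.1), (C.2) and (D.1),
$$
\|\tilde G-(H-ihI)^{-1}\|\le2n^{-3}.
$$
By (2.4), the Hermitian operator $h^{-1}\operatorname{Im}\tilde G$ differs from $(H^2+h^2I)^{-1}$ by at most $2n^{-2}$ in norm. The latter matrix is $\succeq I$, so the two are spectrally equivalent. Let $P$ be the leading block of $h^{-1}\operatorname{Im}\tilde G$. By Lemma 3.1, $P\simeq(L^*L+h^2I)^{-1}$.

**Supports.** Put $R=R_J$, $Y_0=\emptyset$, and
$$
Y_k=\mathcal N_{kmR}(Z_1\cup\dots\cup Z_k).
$$
We claim that $\operatorname{supp}S_k(f)\subset\mathcal N_R(\operatorname{supp}f)\cup Y_k$, and that all vectors in step 2 of $S_k$ are supported in $Y_k$.

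This is clear for $k=0$. Assume it for $k-1$. Induction on $j$ then shows that $u_j$ is supported within distance $(k-1)mR+jR$ of $Z_1\cup\dots\cup Z_k$. Since $j\le m$ and $\Gamma_k$ has range $R$, the claim follows.

By Lemma 3.5 and $mR=\tilde O(B)$,
$$
|Y_k|=\tilde O\big(B^{2d+k+2-J}N\big).
$$

**Cost.** One application of $S_J$ calls $S_k$ exactly $m^{J-k}=\tilde O(B^{J-k})$ times. For $k<J$, the input and output of such a call are stored on $Y_{k+1}$. Apart from its recursive calls, it costs
$$
\tilde O(|Y_{k+1}|+m|Y_k|)=\tilde O\big(B^{2d+k+3-J}N\big).
$$
The call on level $J$ costs $\tilde O(BN)$ apart from its recursive calls. The total is $\tilde O(B^{2d+3}N)$.

The sets $Y_k$ do not depend on $f$, so $S_J$ is a fixed sequence of sparse linear operations. Its adjoint, which is needed for $\operatorname{Im}\tilde G$, is applied at the same order of cost by reversing this sequence.

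The setup consists of Lemmas 3.1 and 3.4, the $O(N)$ problems (2.5) of size $\tilde O(1)$, and a breadth-first search for each $Y_k$. It costs $\tilde O(N)$. ∎

## Appendix E. Proof of Lemma 3.7

We use the fictitious space argument [18]. Write $\chi_\nu=\chi_{\ell,\nu}$, $A=L^*L+\ell^{-2}I$ and $A_\nu=L_\nu^*L_\nu+\ell^{-2}I$, and let $\|u\|_A^2=\langle Au,u\rangle$.

The commutator $L\chi_\nu-\chi_\nu L$ has norm at most $C/\ell$. Its nonzero rows and columns lie in $D_{\ell,\nu}$, and these cubes have bounded overlap. Since $\|L_\nu\chi_\nu u\|\le\|L\chi_\nu u\|$ and $\sum_\nu\chi_\nu^2=1$, it follows that
$$
\sum_\nu\|\chi_\nu u\|_{A_\nu}^2\le C\|u\|_A^2. \tag{E.1}
$$
Likewise, $\|L\chi_\nu v\|\le\|L_\nu v\|+C\|v\|/\ell$, and bounded overlap gives
$$
\Big\|\sum_\nu\chi_\nu v_\nu\Big\|_A^2\le C\sum_\nu\|v_\nu\|_{A_\nu}^2. \tag{E.2}
$$
For every $f$,
$$
\sum_\nu\langle\chi_\nu A_\nu^{-1}\chi_\nu f,f\rangle=\sup_{(v_\nu)\ne0}\frac{|\langle f,\sum_\nu\chi_\nu v_\nu\rangle|^2}{\sum_\nu\|v_\nu\|_{A_\nu}^2}.
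$$
By (E.2), this is at most $C\langle A^{-1}f,f\rangle$. The choice $v_\nu=\chi_\nu A^{-1}f$ and (E.1) show that it is at least $c\langle A^{-1}f,f\rangle$. ∎

## Appendix F. Proof of Theorem 2.2

Choose an integer $J\ge2/(d\varepsilon)$, and put $B=n^{1/J}\le N^{\varepsilon/2}$. Let $\ell_k=nB^{-k}$ for $0\le k\le J$. Theorem 3.6 will be used with its own number of levels, chosen so that its cost has exponent $1+\varepsilon/2$.

**The tree.** Each node $Q$ of depth $k$ carries an operator $L_Q$ and a cube $D_Q$ containing all its nonzero rows and columns. Set
$$
A_Q=L_Q^*L_Q+\ell_k^{-2}I .
$$
This matrix does not couple $D_Q$ to its complement, so we regard it as acting on $D_Q$.

The root has $L_Q=L$ and $D_Q=\Omega$, and is called *singular*. Let $Q$ be a singular node of depth $k<J$. It has one child $Q'$ for each $\nu$ such that $\chi_{Q'}=\chi_{\ell_{k+1},\nu}$ is nonzero somewhere on $D_Q$. For this child,
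$$
L_{Q'}=\chi_{Q'}L_Q,\qquad D_{Q'}=D_{\ell_{k+1},\nu}.
$$
The child is singular if $D_{Q'}$ meets $\Sigma$, and *regular* otherwise. Regular nodes and nodes of depth $J$ are leaves.

A node has $O(B^d)$ children. By admissibility, $O(B^{k(d-1)})$ of the cubes $D_{\ell_k,\nu}$ meet $\Sigma$. Each cube has $O(1)$ possible parent cubes, and so belongs to $O(1)$ nodes, because $J$ is fixed. Hence there are $O(B^{k(d-1)})$ singular nodes of depth $k$.

We now construct Hermitian operators $P_Q\simeq A_Q^{-1}$, starting at the leaves.

**Leaves.** A node of depth $J$ has $O(1)$ unknowns and is inverted directly.

Let $Q$ be a regular node of depth $k<J$. Its coefficients are $\chi a_y$, where $\chi$ is a product of at most $J$ cutoffs of scale at least $\ell_k$. The first and second differences of $\chi$ are $O(\ell_k^{-1})$ and $O(\ell_k^{-2})$. With subscripts $\pm$ denoting values at $x\pm e_j$, and $a=a_y$,
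$$
\begin{aligned}
\chi_+a_+-2\chi a+\chi_-a_-={}&\chi\,(a_+-2a+a_-)+(\chi_+-2\chi+\chi_-)\,a\\
&+(\chi_+-\chi)(a_+-a)+(\chi_--\chi)(a_--a).
\end{aligned}
$$
This vanishes outside $D_Q$. On $D_Q$ the bounds (2.2) hold and $h\le\ell_k^{-1}$, so it is $O(\ell_k^{-2})$.

Embed $D_Q$ in a periodic grid whose side $n'$ is the smallest power of four exceeding $2(\ell_k+\rho)+3$. Then $n'$ is comparable to $\ell_k$, and $L_Q$ is smooth on this grid, with a larger constant $\mu$. Apply Theorem 3.6 and compress the result to $D_Q$. This gives $P_Q\simeq A_Q^{-1}$, with setup and application cost $O(\ell_k^dN^{\varepsilon/2})$.

**Other nodes.** Let $Q$ be singular, of depth $k<J$. Let $\tilde P_Q$ be the compression to $D_Q$ of
$$
\sum_{Q'\text{ child of }Q}\chi_{Q'}P_{Q'}\chi_{Q'} .
$$
Lemma 3.7, applied to $L_Q$, shows that $\tilde P_Q\simeq(L_Q^*L_Q+\ell_{k+1}^{-2}I)^{-1}$ on $D_Q$. Therefore
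$$
cB^{-2}A_Q^{-1}\preceq\tilde P_Q\preceq CA_Q^{-1}.
$$
Run $O(B)$ steps of Chebyshev iteration for $A_Q$, preconditioned by $\tilde P_Q$ and started from zero. This defines the Hermitian operator
$$
P_Q=\big(I-p(\tilde P_QA_Q)\big)A_Q^{-1},
$$
where the polynomial $p$ satisfies $p(0)=1$ and $|p|\le\frac12$ on $[cB^{-2},C]$. Hence $\frac12A_Q^{-1}\preceq P_Q\preceq\frac32A_Q^{-1}$. At the root, this is the required operator $P$.

**Cost.** During one application of $P$, a node of depth $k$ is called $O(B^k)$ times. Consider one call of a singular node of depth $k<J$, counting the work in those children that are leaves and excluding the other children. It costs
$$
O\big(B\,(\ell_k^d+B^d\ell_{k+1}^dN^{\varepsilon/2})\big)=O\big(B\,\ell_k^dN^{\varepsilon/2}\big).
$$
Since $\ell_k^d=NB^{-kd}$, the total is
$$
\sum_{k<J}O\big(B^{k(d-1)}\cdot B^k\cdot B\,\ell_k^dN^{\varepsilon/2}\big)=O\big(BN^{1+\varepsilon/2}\big)=O(N^{1+\varepsilon}).
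$$
The setup finds $\Sigma$ from (2.2) in $O(N)$ operations and processes each node once, so it obeys the same bound. ∎
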